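# The Complexity of Deciding Exactness of the Penalty Map

Claude

*Autonomous unpublished manuscript*

**Abstract.** The penalty map sends each multiplier to the least penalty parameter that closes the duality gap. Burachik, Iusem and Melo showed that its exactness characterizes primal convergence of the deflected subgradient algorithm on equality constrained problems. We determine how hard this criterion is to check, for the Euclidean sharp Lagrangian and rational polynomial data on a polytope. For quadratic programs with linear constraints, exactness at a given multiplier is $\Delta_2^p$-complete. Among the multipliers where the map is positive and finite, exactness everywhere is $\Pi_2^p$-complete, and exactness somewhere is complete for the existential theory of the reals with an NP oracle. These last two questions are coNP-complete and NP-complete for convex quadratic programs, and $\forall\exists\mathbb R$-complete and $\exists\forall\mathbb R$-complete for polynomial programs. We also construct quadratic programs for which penalty parameter 1 closes the gap, while the map is exact at some multipliers but only at doubly exponentially large ones.

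**Keywords:** Penalty map, Exact penalty, Sharp augmented Lagrangian, Deflected subgradient algorithm, Computational complexity, Theory of the reals.

**AMS Subject Classification:** 90C26; 90C60; 90C20; 49M29.

## 1. Introduction

Sharp augmented Lagrangians remove the duality gap of nonconvex problems, and the resulting dual can be solved by the deflected subgradient algorithm (DSG) [5, 11]. The primal points computed along the way need not approach feasibility. This failure was traced to kinks of the dual function in [4, 7]. Burachik, Iusem and Melo [6] described it by means of the *penalty map* $E$, where $E(y)$ is the least $c$ for which $(y,c)$ solves the dual. The map is *exact* at $y$ if every minimizer of the Lagrangian at $(y,E(y))$ is a primal solution. For equality constraints, they proved that an infinite run of DSG with limit $(\bar y,E(\bar y))$ has primal convergence if and only if $E$ is exact at $\bar y$.

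This characterization involves a limit which is not known in advance. One would like to improve it to a test on the data of the problem. There are three questions that such a test could answer:

(i) POINT: is $E$ exact at a given rational $y$?

(ii) ALL: is $E$ exact at every $y$ with $0<E(y)<\infty$?

(iii) SOME: is $E$ exact at some $y$ with $0<E(y)<\infty$?

We show that, when the stepsizes are left free, every such $y$ is the limit of an infinite run. Hence, among infinite runs that solve the dual, ALL asks whether primal convergence is guaranteed, and SOME asks whether it is possible (Corollary 7.2).

Our main result is the following classification. It concerns problems posed on a polytope, with the Euclidean norm as augmenting function.

| Programs | POINT | ALL | SOME |
|---|---|---|---|
| convex quadratic (Theorem 3.3) | in P | coNP-complete | NP-complete |
| quadratic (Theorem 5.1) | $\Delta_2^p$-complete | $\Pi_2^p$-complete | $\exists\mathbb R^{\rm NP}$-complete |
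| polynomial (Theorem 6.2) | $\Delta_2^p$-hard | $\forall\exists\mathbb R$-complete | $\exists\forall\mathbb R$-complete |

All the lower bounds hold with linear constraints. An NP oracle suffices to solve a quadratic program globally [23]. It does not suffice to decide ALL or SOME in polynomial time, unless the polynomial hierarchy collapses.

There is also an unconditional obstruction. Example 4.3 gives quadratic programs of size polynomial in $k$ with $E(0)\le1$, whose penalty map is exact somewhere, but only where $E(y)>2^{2^{k-1}-1}$. Doubly exponential growth is the worst possible, even for polynomial programs.

The closest earlier work concerns the value of the least exact penalty parameter. Formulas for it are given in [9] and, together with a description of all dual solutions of the sharp Lagrangian, in [18]. Parameters of polynomial encoding length suffice for convex mixed integer quadratic programs [14], and finding an optimal penalty weight for binary programs is NP-hard [2]. Exactness of $E$ is a different matter, since it depends on whether the supremum defining $E(y)$ is attained. Testing attainment in general polynomial optimization is NP-hard [1]. We know of no earlier complexity result for (i)–(iii). Our upper bounds use ideas of Vavasis [23], Fournier and Koiran [10], Bürgisser and Cucker [8], and Schaefer and Štefankovič [20], which we indicate where they occur.

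Section 2 fixes the setting and states the results we quote. Section 3 gives geometric criteria for quadratic programs and settles the convex case. Section 4 contains the constructions behind the other lower bounds. Sections 5 and 6 treat quadratic and polynomial programs, and Section 7 applies the results to DSG.

## 2. Preliminaries

### 2.1. *The penalty map*

A *polynomial program* is a feasible problem

$$\text{minimize }\psi(x)\quad\text{subject to }x\in K,\ h(x)=0,\tag{1}$$

where $K=\{x\in\mathbb R^n:Bx\le b\}$ is bounded, and $\psi$ and $h=(h_1,\dots,h_m)$ are polynomials. All data are rational. Polynomials are given as lists of monomials, with exponents in unary. The program is *quadratic* if $\deg\psi\le2$ and $h(x)=Ax+h(0)$. It is *convex quadratic* if, in addition, $\psi$ is convex.

Let $M_P$ be the optimal value and $\|\cdot\|$ the Euclidean norm. The Lagrangian and the penalty map are

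$$\ell(x,y,c):=\psi(x)-\langle y,h(x)\rangle+c\|h(x)\|,\qquad E(y):=\inf\{c\ge0:\min_{x\in K}\ell(x,y,c)=M_P\}.$$

The dual solutions are the pairs $(y,c)$ with $c\ge E(y)$. Either $E\equiv+\infty$, or $E$ is finite and 1-Lipschitz [6, Corollaries 3.10 and 3.11].

We work with the normalized perturbation function

$$v(z):=\min\{\psi(x)-M_P:x\in K,\ h(x)=z\}.$$

It is lower semicontinuous and bounded below, its domain $h(K)$ is compact, and $v(0)=0$. For $c\in\mathbb R$ put $\Phi_{y,c}(z):=v(z)-\langle y,z\rangle+c\|z\|$.

**Definition 2.1:** (see [6]) The map $E$ is *exact* at $y\in\operatorname{dom}E$ if $\Phi_{y,E(y)}(z)>0$ for every $z\ne0$.

For problem (1), this is equivalent to both exactness and strong exactness in the sense of [6]; see Section 6 there. Define

$$r_y(z):=\frac{\langle y,z\rangle-v(z)}{\|z\|}\quad(z\ne0),\qquad e(y):=\max\{0,\limsup_{z\to0}r_y(z)\}.$$

Then $E(y)=\max\{0,\sup r_y\}\ge e(y)$, and $E(y)$ is finite whenever $e(y)$ is.

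**Lemma 2.2:** *The map $E$ is exact at $y\in\operatorname{dom}E$ if and only if $r_y(z)<e(y)$ for all $z\neq0$. In this case $E(y)=e(y)$.*

**Proof:** Note that $\Phi_{y,c}(z)=\|z\|(c-r_y(z))$. If $r_y<e(y)$ everywhere, then $E(y)=e(y)$ and exactness follows.

Suppose that $r_y(z)\ge e(y)$ for some $z$. Then $E(y)=\sup r_y$. If this supremum equals $e(y)$, it is attained at $z$. If it is larger, maximizing sequences stay away from $0$, and it is attained by upper semicontinuity. In both cases $E$ is not exact at $y$. □

### 2.2. *Complexity classes and quoted results*

Reductions are polynomial-time many-one. As usual, $\Delta_2^p={\rm P}^{\rm NP}$, $\Sigma_2^p={\rm NP}^{\rm NP}$ and $\Pi_2^p={\rm co}\Sigma_2^p$. The classes $\exists\mathbb R$, $\exists\forall\mathbb R$ and $\forall\exists\mathbb R$ consist of the problems reducible to deciding sentences over the ordered field $\mathbb R$ with the indicated quantifier blocks.

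A problem belongs to $\exists\mathbb R^{\rm NP}$ if its yes-instances are those admitting a binary string of polynomial length that passes both a test in $\exists\mathbb R$ and a test in coNP. This amounts to giving an $\exists\mathbb R$ verifier a Boolean NP oracle, since the string can list the queries and answers. The class contains $\exists\mathbb R$ and $\Sigma_2^p$.

A rational object is *short* if its encoding length is polynomial in the input length. A nonempty set defined by any finite number of short linear inequalities, strict or not, contains a short point. A polyhedral cone has short defining inequalities if and only if it has short generators [21, Chapter 10]. Convex quadratic programs can be solved exactly in polynomial time [15]. We also use the following results.

**(F1)** [16] It is $\Delta_2^p$-complete to decide whether a Boolean formula is satisfiable and its lexicographically largest satisfying assignment ends in 1.

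**(F2)** [17, 22] Given a sign $\pm1$ for each increasing triple from $\{1,\dots,N\}$, it is $\exists\mathbb R$-complete to decide whether there are $N$ points in the plane whose orientation determinants have these signs.

**(F3)** [20] For integer polynomials $p$ of degree at most a suitable constant, it is $\exists\forall\mathbb R$-complete to decide whether

$$\exists w\in[-1,1]^k\ \ \forall\xi\in[-1,1]^l:\quad p(w,\xi)>0.$$

**(F4)** [13] For a fixed number of rational quadratic equations, one can compute in polynomial time a set of points, in real univariate representation, that meets every connected component of their real solution set.

**(F5)** [3, Theorem 14.16] There is a polynomial $\pi$ with the following property. Consider a prenex formula of length $N$, with integer coefficients, at most two quantifier blocks and at most two free variables, and put $D:=2^{\pi(N)}\ge2$. The formula is equivalent to a quantifier-free one whose polynomials have degree at most $D$ and integer coefficients of modulus at most $2^D$. The degree bound also holds for formulas with real coefficients.

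**Lemma 2.3:** *Solvability of a rational system of linear inequalities and a fixed number of quadratic inequalities, any of which may be strict, is in* NP.

**Proof:** Give all strict inequalities a common slack $t\ge0$, and add the equation $tt'=1$. After adding further slacks, we must decide whether a polyhedron meets a set $Z$ defined by a fixed number of quadratic equations.

Let $F$ be a minimal face that meets $Z$. Then $Z\cap F$ misses the relative boundary of $F$, so it is open and closed in $Z\cap\operatorname{aff}F$. Hence it contains a component of that set. Guess $F$, apply (F4) in $\operatorname{aff}F$, and test the linear inequalities at the resulting points. □

Let $\mathcal H$ be a finite family of short linear forms on $\mathbb R^N$ that includes the coordinates. A list of nonzero vectors $\omega_1,\dots,\omega_s$ is *coherent* if no form in $\mathcal H$ takes both a positive and a negative value on it. Each form then has a constant sign on the *positive combinations* $\sum\mu_i\omega_i$, where all $\mu_i>0$.

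**Lemma 2.4:** *Every $z\ne0$ is a positive combination of a coherent list of at most $N$ short vectors.*

**Proof:** Record the sign of each form at $z$, and relax the strict inequalities to weak ones. This defines a pointed cone with short generators which contains $z$. Apply Carathéodory's theorem. □

## 3. The Penalty Map of a Quadratic Program

### 3.1. *Criteria for exactness*

In this section (1) is a quadratic program. The first lemma is a parametric form of the argument in [23].

**Lemma 3.1:** *To each set $I$ of rows of $B$ one can associate a possibly empty polytope $Z_I$ and an affine map $x_I$, both computable in polynomial time, such that*

$$v(z)=\min\{p_I(z):I\text{ with }z\in Z_I\},\qquad p_I:=\psi\circ x_I-M_P.$$

**Proof:** Put $N_I:=\ker A\cap\ker B_I$. If the Hessian of $\psi$ is not positive definite on $N_I$, set $Z_I:=\emptyset$. Otherwise, whenever the system $h(x)=z$, $B_Ix=b_I$ is solvable, $\psi$ has a unique minimizer $x_I(z)$ on its solution set. This minimizer is affine in $z$ and is found by Gaussian elimination. Let $Z_I$ consist of these $z$ with $x_I(z)\in K$. Clearly $v\le p_I$ on $Z_I$.

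Given $z\in h(K)$, choose a point $x$ attaining $v(z)$ whose set $I$ of tight rows is maximal. The derivative of $\psi$ at $x$ vanishes on $N_I$, and the Hessian is positive semidefinite there. Along a null direction $\psi$ would be constant, and we could move until another row became tight. Hence the Hessian is positive definite on $N_I$, and $x=x_I(z)$. □

Call $I$ *local* if $0\in Z_I$ and $p_I(0)=0$. For local $I$, let $C_I$ be the polyhedral cone generated by $Z_I$, and write $p_I(z)=\langle\lambda_I,z\rangle+\kappa_I(z)$ with $\kappa_I$ a quadratic form. Near $0$, the set $Z_I$ agrees with $C_I$, and each nonlocal piece is absent or bounded below by a positive constant. Therefore

$$v'(u):=\lim_{t\downarrow0}\frac{v(tu)}t=\min\{\langle\lambda_I,u\rangle:I\text{ local},\ u\in C_I\},$$

$$e(y)=\max\Big\{0,\sup_{\|u\|=1}\big(\langle y,u\rangle-v'(u)\big)\Big\}.\tag{2}$$

In particular $E$ is finite. The function $v'$ is lower semicontinuous. Moving along a segment of $K$ from an optimal point shows that $v'$ is finite on $h(K)$. A local $I$ is *active* at $u$ if $u\in C_I$ and $\langle\lambda_I,u\rangle=v'(u)$.

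**Theorem 3.2:** *For a quadratic program, the following hold.*

*a)* SOME *holds if and only if there is $u\ne0$ with $v'(u)<\infty$ and $v(tu)>tv'(u)$ for all $t>0$.*

*b)* ALL *fails if and only if there are $z\ne0$ and $\lambda$ such that $v(z)\le\langle\lambda,z\rangle$ and $v'\ge\langle\lambda,\cdot\rangle$ on a neighborhood of $z$.*

**Proof:** (a) Suppose that $E$ is exact at $y$ and $c:=E(y)>0$. By Lemma 2.2 and (2), some unit vector $u$ satisfies $\langle y,u\rangle-v'(u)=c$. Then $v(tu)-tv'(u)=\Phi_{y,c}(tu)>0$.

Conversely, normalize $u$, take $I$ active at $u$, and put $y_j:=\lambda_I+ju$. By (2), $E(y_j)\ge e(y_j)\ge j$. Suppose that $E$ is exact at no $y_j$, $j\geq1$. Lemma 2.2 gives $z_j=t_ju_j$, with $t_j>0$ and $\|u_j\|=1$, such that $r_{y_j}(z_j)\ge e(y_j)$. Thus

$$-E(0)\le v(z_j)/t_j\le\langle\lambda_I,u_j\rangle-j(1-\langle u,u_j\rangle).\tag{3}$$

It follows that $u_j\to u$. Pass to a subsequence along which $t_j\to t$, and $z_j\in Z_J$ and $v(z_j)=p_J(z_j)$ for a fixed $J$.

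If $t>0$, then (3) gives $v(tu)\le tv'(u)$, contrary to the assumption. Hence $t=0$. Now (3) shows that $J$ is local, $u\in C_J$ and $\langle\lambda_J,u\rangle\le v'(u)$. For small $\tau>0$ we have $p_J(\tau u)\ge v(\tau u)>\tau v'(u)$, so $\kappa_J(u)>0$. For large $j$ we obtain the contradiction

$$r_{y_j}(z_j)=\langle y_j-\lambda_J,u_j\rangle-t_j\kappa_J(u_j)<e(y_j).$$

(b) Suppose that $c=E(y)>0$ and $\Phi_{y,c}(z)=0$ with $z\ne0$. The function $\gamma:=\langle y,\cdot\rangle-c\|\cdot\|$ has gradient $\lambda:=y-cz/\|z\|$ at $z$, and $v(z)=\gamma(z)=\langle\lambda,z\rangle$. By (2), $v'\ge\gamma$.

Let $J$ be local. We claim that $\langle\lambda_J-\lambda,\cdot\rangle\ge0$ on $C_J$ near $z$. This is clear if $z\notin C_J$ or $\langle\lambda_J-\lambda,z\rangle>0$. Otherwise $z$ minimizes $\langle\lambda_J,\cdot\rangle-\gamma$ on $C_J$, with value $0$, and the first order condition gives the claim. Hence $v'\ge\langle\lambda,\cdot\rangle$ near $z$.

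Conversely, put $u:=z/\|z\|$ and $y:=\lambda+cu$. If $c>0$ is large, then every unit vector $u'$ satisfies

$$\langle y,u'\rangle-c=\langle\lambda,u'\rangle-c(1-\langle u,u'\rangle)\le v'(u').$$

Near $u$ this follows from the assumption and homogeneity. Elsewhere it holds because $v'$ is bounded below on the unit sphere. Thus $e(y)\le c\le r_y(z)$. So $E(y)>0$, and $E$ is not exact at $y$. □

**Remark 1:** The last paragraph applies to any program for which (2) holds with $v'$ bounded below on the unit sphere. If $v'$ is lower semicontinuous and $v(z)<v'(z)$ for some $z\neq0$, its hypothesis holds with $\lambda=v(z)z/\|z\|^2$.

### 3.2. *The convex case*

**Theorem 3.3:** *For convex quadratic programs,* POINT *is in* P, ALL *is* coNP*-complete, and* SOME *is* NP*-complete.*

**Proof:** Compute a solution $x^*$, and let $T$ be the tangent cone of $K$ at $x^*$. Write $\psi(x^*+d)=M_P+\langle g,d\rangle+\langle Qd,d\rangle$, with $Q$ positive semidefinite. Then

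$$v(u)\ge v'(u)=\min\{\langle g,d\rangle:d\in T,\ Ad=u\}.$$

Let $\hat v(u)$ be the value of this linear program with the added constraint $Qd=0$. A nonzero $u\in\operatorname{dom}v'$ satisfies $v(tu)=tv'(u)$ for some $t>0$ if and only if $\hat v(u)=v'(u)$. Also, the polyhedral convex function $v'$ has a subgradient at every point of its domain. Theorem 3.2 therefore gives

$$\text{SOME holds}\iff\exists u:\ v'(u)<\hat v(u),\qquad \text{ALL fails}\iff\exists u\ne0:\ v'(u)=\hat v(u)<\infty.$$

The epigraphs of $v'$ and $\hat v$ are cones with short generators. Hence both sets of witnesses are finite unions of sets defined by short linear inequalities. A short witness can be checked by linear programming, which proves membership for ALL and SOME.

For POINT, linear programming duality shows that $v'$ is the support function of

$$\Lambda:=\{\lambda:\langle g-A^\top\lambda,d\rangle\ge0\text{ for all }d\in T\}.$$

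Compute the projection $\lambda$ of $y$ onto $\Lambda$, which is a convex quadratic program by Farkas' lemma. By (2), $e(y)=c:=\|y-\lambda\|$. Both brackets in

$$\Phi_{y,c}(z)=[v(z)-\langle\lambda,z\rangle]+[c\|z\|-\langle y-\lambda,z\rangle]$$

are nonnegative. So exactness fails if and only if some $d\in T$ satisfies $Qd=0$, $\langle g-A^\top\lambda,d\rangle=0$ and $Ad\ne0$, with $Ad=y-\lambda$ in case $c>0$. Linear programming decides this.

For hardness, take a graph on $\{1,\dots,m\}$ and an integer $\gamma\ge1$. Put

$$\phi_1(z):=(2\gamma-1)\|z\|_\infty,\qquad\phi_2(z):=\sum_{ij\text{ an edge}}|z_i-z_j|.$$

If there is a cut with at least $\gamma$ edges, then $\phi_1(u)<\phi_2(u)$ for some $u$. Otherwise $\phi_1>\phi_2$ off the origin. In the two programs below $h=z$, and the polyhedral terms are written with bounded auxiliary variables.

First minimize $\phi_1(z')+\|z'\|^2+\phi_2(z-z')$ over $z,z'\in[-1,1]^m$. Here $\hat v=\phi_2$ and $v'(u)=\min_{z'}\{\phi_1(z')+\phi_2(u-z')\}$. Since $\phi_2$ is subadditive, SOME holds exactly when the cut exists.

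Next minimize $\sum s_{ij}+\rho^2$ subject to $z\in[-1,1]^m$, $|z_i-z_j|\le s_{ij}\le2$ for each edge, $0\le\rho\le2\gamma$, and $\phi_1(z)\le\rho+\sum s_{ij}$. Here $v'=\phi_2$ and $\hat v=\max\{\phi_1,\phi_2\}$. Thus ALL fails exactly when the cut exists. □

## 4. Programs with a Prescribed Perturbation Function

A *min-function of degree $d\ge2$* is a function on $[-1,1]^m$ given in the form

$$G(z)=\min\{g(z,\xi,\beta):\xi\in[-1,1]^l,\ \beta\in\{0,1\}^r\},$$

where $g$ is a rational polynomial of degree at most $d$ in $(z,\xi)$. The minimum of a list of $N$ such functions is again one, of polynomial size: use $\lceil\log_2N\rceil$ further binary variables to select an entry.

The next lemma combines the classical linearization of products [12] with the concave penalty for binary variables [19].

**Lemma 4.1:** *Given a min-function $G$ of degree $d$ with $G(0)=0$, one can construct in polynomial time a program with linear $h$ and $\deg\psi\le d$ such that $v=G$ on $[-1,1]^m$ and $v=+\infty$ elsewhere.*

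**Proof:** Put $\zeta:=(z,\xi)$ and $\zeta_0:=1$. Write each monomial of $g$ as a coefficient times $\beta^S\zeta_i\mu(\zeta)$, where $\beta^S:=\prod_{j\in S}\beta_j$ and $\mu$ is a monomial of degree at most $d-1$. Replace $\beta^S\zeta_i$ by a new variable $\eta$, subject to

$$|\eta|\le\beta_j\quad(j\in S),\qquad|\eta-\zeta_i|\le\sum_{j\in S}(1-\beta_j).$$

Call the resulting polynomial $\tilde g$. Define $K$ by these constraints, $\zeta\in[-1,1]^{m+l}$ and $\beta\in[0,1]^r$. With $M$ the sum of the moduli of the coefficients of $g$, set

$$\psi:=\tilde g+2M\sum_j\beta_j(1-\beta_j),\qquad h:=z.$$

For binary $\beta$ the constraints are equivalent to $\eta=\beta^S\zeta_i$, so $\psi=g$. In general, let $\bar\beta$ be a nearest binary vector and $\delta:=\|\beta-\bar\beta\|_1$. The constraints give $|\eta-\bar\beta^S\zeta_i|\le\delta$, whence $\tilde g\ge g(\zeta,\bar\beta)-M\delta$. The penalty term is at least $M\delta$. Thus $\psi\ge g(\zeta,\bar\beta)$, and the result follows. □

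**Proposition 4.2:** *Given a min-function $G$ of degree $d$ on $[-1,1]^k$, one can construct in polynomial time a program with linear $h$ and $\deg\psi\le d$ such that:*

*a) $v(z)=\|z\|^2$ near $0$;*

*b) for a unit vector $u$, $E$ is exact at $cu$ for some $c>0$ if and only if $u$ is a positive multiple of some $(w,1)$ with $w\in(-1,1)^k$ and $G(w)>0$.*

*In particular,* SOME *holds if and only if $\max G>0$.*

**Proof:** From the coefficients, compute a Lipschitz constant $L>|G(0)|$ of $G$ for the maximum norm. For $z=(w,t)\in[-1,1]^{k+1}$, use Lemma 4.1 to realize

$$v(z)=\min\{\|z\|^2,\ 1+t,\ 1-w_1^2,\dots,1-w_k^2,\ G(w)+L(1-t)\}.\tag{4}$$

All entries but the first are positive at $0$. This gives (a), and hence $e(y)=\|y\|$. By Lemma 2.2, exactness at $cu$ means that

$$v(z)+c(\|z\|-\langle u,z\rangle)>0\quad\text{for all }z\ne0.\tag{5}$$

The set $Z:=\{z\ne0:v(z)\le0\}$ is compact by (a). Therefore (5) holds for some $c>0$ if and only if the ray through $u$ misses $Z$.

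The point where this ray leaves the cube belongs to $Z$, unless it has the form $(w,1)$ with $w\in(-1,1)^k$ and $G(w)>0$. If it has this form, then $G(tw)+L(1-t)\ge G(w)>0$ for $0<t\le1$. The other entries of (4) are also positive at $t(w,1)$, so the ray misses $Z$. This proves (b).

The last assertion follows because $G$ is continuous and $E(y)=\|y\|$ wherever $E$ is exact. □

**Example 4.3** Apply Proposition 4.2, with $L=3$, to

$$G(w):=\min\{w_1,\dots,w_k,\ \tfrac12-w_1,\ w_1^2-w_2,\dots,w_{k-1}^2-w_k\}.$$

This gives a quadratic program of size polynomial in $k$ for which SOME holds. Since $v(z)\ge-\|z\|$, we have $E(0)\le1$. Since $Z\neq\emptyset$, $E$ is not exact at $0$.

Suppose that $E$ is exact at $y=cu$, with $c>0$ and $\|u\|=1$. Then $u$ is a positive multiple of $(w,1)$ with $G(w)>0$, and hence $0<w_k<2^{-2^{k-1}}$. Let $z$ be obtained from $(w,1)$ by changing the sign of $w_k$. Then

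$$v(z)\le-w_k,\qquad\|z\|-\langle u,z\rangle=2w_k^2/\|z\|\le2w_k^2.$$

Now (5) yields

$$E(y)=\|y\|=c>\frac1{2w_k}>2^{2^{k-1}-1}.$$

The construction for ALL places the hard function in $v'$.

**Proposition 4.4:** *Let $g_0$ and the components of $g_1$ be rational polynomials in $(\xi,\beta)$, of degree at most $d-1$ in $\xi$, where $d\geq2$. For rational $C$, put*

$$F(w):=C\|w\|^2+\min_{\xi,\beta}\{\langle g_1,w\rangle+g_0\},\qquad w\in[-1,1]^k.$$

*One can construct in polynomial time a program with linear $h$ and $\deg\psi\le d$ for which* ALL *holds if $\max F<0$ and fails if $\max F>0$.*

**Proof:** Take $L>\max|g_0|$. For $z=(w,t)$ put

$$H(z):=\min_{\xi,\beta}\{\langle g_1,w\rangle+tg_0\},\qquad f(z):=L(1-t)-C\|w\|^2.$$

Use Lemma 4.1 to realize $v=\min\{H+\|\cdot\|^2,f\}$ on the cube. Since $f(0)>0$, we have $v=H+\|\cdot\|^2$ near $0$. Thus $v'=H$ is continuous, and (2) holds. On the cube, $H(w,t)-f(w,t)\le F(w)$, with equality for $t=1$.

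If $\max F<0$, then $v>v'$ off the origin. Hence $r_y<e(y)$ for every $y$, and ALL holds. If $F(w)>0$, then $v(w,1)<v'(w,1)$, and ALL fails by Remark 1. □

## 5. Nonconvex Quadratic Programs

**Theorem 5.1:** *For quadratic programs:*

*a)* POINT *is $\Delta_2^p$-complete, and is hard already for $m=1$ and $y=0$;*

*b)* ALL *is $\Pi_2^p$-complete;*

*c)* SOME *is $\exists\mathbb R^{\rm NP}$-complete, and is hard already when $v(z)=\|z\|^2$ near $0$.*

### 5.1. *Proof of the lower bounds*

(a) Take a formula in $s$ variables. For $i=0,1$, let $A_i$ be 2 plus the largest binary value of a satisfying assignment ending in $i$. Put $A_i:=1$ if there is none. The question in (F1) is whether $A_1>A_0$.

Using auxiliary variables, express satisfaction with last bit $i$ by a 3-CNF formula. Then $A_i$ is the maximum of 1 and the values on binary vectors of the polynomial

$$2+(\text{binary value})-2^{s+1}(\text{number of violated clauses}).$$

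Put $L:=2^s+2>A_0$. By Lemma 4.1, with the added inequality $z\ge0$, we can realize

$$v(z)=\min\{z^2-A_1z,\ L(1-z)-A_0\},\qquad z\in[0,1].$$

Then $e(0)=A_1$ and $r_0(z)=\max\{A_1-z,\ L-(L-A_0)/z\}$. The second entry has maximum $A_0$, attained at $z=1$. By Lemma 2.2, $E$ is exact at $0$ if and only if $A_0<A_1$.

(b) Let $R(a)$ be a coNP condition on $a\in\{\pm1\}^s$. The Cook–Levin construction gives a 3-DNF formula in binary variables $\beta$ with the following property: $R(a)$ holds if and only if the formula is true for all $\beta$ with $2\beta_i-1=a_i$, $i\le s$. Let $\nu(\beta)$ be the polynomial that counts its true terms. For $a\in[-1,1]^s$, define

$$V(a):=\min_\beta\Big\{\nu(\beta)+\frac12\sum_{i\le s}\big(1-a_i(2\beta_i-1)\big)\Big\}-\frac12.$$

At a vertex $a$, we have $V(a)\ge1/2$ if $R(a)$ holds, and $V(a)=-1/2$ otherwise. Moreover,

$$|V(a)-V(a')|\le\tfrac12\|a-a'\|_1.\tag{6}$$

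By (6), rounding to a nearest vertex does not decrease $F(w):=V(w)+\|w\|^2-s$. Hence $\max F>0$ if some $a$ satisfies $R$, and $\max F<0$ otherwise. Proposition 4.4, with $d=2$, reduces every $\Sigma_2^p$ problem to the complement of ALL.

(c) Fix an instance of a problem in $\exists\mathbb R^{\rm NP}$. By (F2), each binary string determines, in polynomial time, prescribed signs which are realizable if and only if the string passes the $\exists\mathbb R$ test. Let $N$ be a polynomial bound on the number of points involved. Any realization extends to $N$ points in general position.

Let $a\in\{\pm1\}^s$ consist of the string and a sign $a_\tau$ for every increasing triple $\tau$ from $\{1,\dots,N\}$. Let $R(a)$ state that the string passes the coNP test and that the signs $a_\tau$ extend the prescribed ones. The instance is a yes-instance if and only if some $a$ satisfies $R$ and has realizable signs.

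Form $V$ as in (b). Let $P$ list the coordinates of $N$ planar points, and let $\Delta_\tau(P)$ be their orientation determinants, which are quadratic in $P$. In the variables $w=(a,P,\theta,\theta')$, let $G$ be the minimum of

$$V(a),\quad a_i^2-(1-1/s)^2,\quad\Delta_\tau(P)-\theta_\tau,\quad\theta'_\tau-\Delta_\tau(P),\quad a_\tau\theta_\tau,\quad a_\tau\theta'_\tau,$$

over all $i$ and $\tau$. This is a min-function of degree 2.

Suppose that $G(w)>0$, and put $\bar a:=\operatorname{sign}a$. Then $\|a-\bar a\|_1<1$, so (6) shows that $R(\bar a)$ holds. Each $\Delta_\tau(P)$ lies between two numbers of sign $\bar a_\tau$, so $P$ realizes the signs.

Conversely, take $a$ satisfying $R$ and a realization $P$. Shrink $P$ into the cube so that all $|\Delta_\tau|<1/2$. With $\theta_\tau:=\Delta_\tau-|\Delta_\tau|/2$ and $\theta'_\tau:=\Delta_\tau+|\Delta_\tau|/2$, we get $G(w)>0$. Proposition 4.2 completes the reduction. □

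### 5.2. *Proof of the upper bounds*

(a) Let $\Pi_C$ denote the projection onto $C$. By Lemma 3.1 and (2),

$$M_P=\min_{I:\,0\in Z_I}\psi(x_I(0)),\qquad e(y)^2=\max_{I\text{ local}}\|\Pi_{C_I}(y-\lambda_I)\|^2.$$

Each term is a rational number computable in polynomial time. Binary search with an NP oracle therefore finds $M_P$, and then $e(y)^2$. By Lemma 2.2, exactness fails if and only if there are $x\in K$ and $c,t,t'\ge0$ with

$$c^2=e(y)^2,\quad t^2=\|h(x)\|^2,\quad tt'=1,\quad\psi(x)-\langle y,h(x)\rangle+ct\le M_P.$$

By Lemma 2.3, one more query decides this.

(b) By Theorem 3.2(b) and Remark 1, ALL fails if and only if some $z\in h(K)\setminus\{0\}$ satisfies one of two conditions:

(i) $v(z)<v'(z)$;

(ii) $v(z)\le v'(z)$, and there is $\lambda$ such that

$$\langle\lambda,z\rangle=v'(z),\qquad\langle\lambda_J-\lambda,\cdot\rangle\ge0\text{ on }C_J\text{ for every }J\text{ active at }z.\tag{7}$$

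Indeed, when $\langle\lambda,z\rangle=v'(z)$, inactive indices impose no condition near $z$. For an active index, nonnegativity near $z$ extends to all of $C_J$ by convexity.

Let $\mathcal H$ consist of the coordinates, the forms defining the cones $C_J$, and the forms $\lambda_J-\lambda_{J'}$. All positive combinations of a coherent list $(\omega_i)$ have the same active indices, and every $\omega_i$ lies in $C_J$ for each active $J$. If (7) holds at one such combination, then $\lambda_J-\lambda$ vanishes at every $\omega_i$ for these $J$. Hence (7) holds at all of them. For a short list, (7) at $\omega:=\sum\omega_i$ is a system of short linear constraints on $\lambda$, so it has a short solution if it has any.

A nondeterministic machine with an NP oracle now proceeds as follows. It computes $M_P$ and guesses a short list, an index $I$, and in case (ii) a short $\lambda$. With the oracle it verifies coherence, that $I$ is active at $\omega$, and in case (ii) that (7) holds at $\omega$. Finally it asks whether there are $x\in K$ and $\mu_i>0$ with

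$$h(x)=\sum\mu_i\omega_i,\qquad\psi(x)-M_P\le\langle\lambda_I,h(x)\rangle,$$

the inequality being strict in case (i). This is an NP query by Lemma 2.3. By Lemma 2.4, some guess succeeds if and only if ALL fails.

(c) Guess a short solution of (1), whose optimality is a coNP condition, and a local index $I$. By Theorem 3.2(a), it suffices to certify that there is $u\in C_I\setminus\{0\}$ such that, for every $J$, the system

$$t>0,\qquad tu\in Z_J,\qquad p_J(tu)\le t\langle\lambda_I,u\rangle\tag{8}$$

has no solution $t$.

The polynomials in (8) have degree at most two in $t$. If (8) is solvable, it holds at a root of one of its nonzero polynomials, or immediately to the right of such a root. Whether a given inequality holds there is a fixed first order condition on the six coefficients of two polynomials. By quantifier elimination, it is a fixed Boolean combination of sign conditions on these coefficients.

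Consequently, the statement that $u\in C_I\setminus\{0\}$ and (8) is unsolvable is a Boolean combination $\Gamma_J$ of sign conditions on polynomials in $u$. It is computable in polynomial time from $J$, and its degrees are bounded by an absolute constant $d_0$.

Let $U(u)$ be the vector of all monomials of degree at most $d_0$. Its dimension is polynomial, and each polynomial above is a short linear form in $U(u)$. Let $\mathcal H$ consist of these forms and the coordinates. Following the point location idea of [10], guess a short list $(\omega_i)$ and apply two tests.

- The $\exists\mathbb R$ test asks for $u$ and $\mu_i>0$ with $U(u)=\sum\mu_i\omega_i$.
- The coNP test checks the guessed solution, the coherence of the list, and every $\Gamma_J$ with its forms evaluated at $\sum\omega_i$.

If both tests succeed, coherence shows that $u$ satisfies every $\Gamma_J$. Conversely, Lemma 2.4 supplies a suitable list for any such $u$. □

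## 6. Polynomial Programs

The direct formulation of SOME has four quantifier blocks, because $E(y)=c$ is a statement about all smaller penalty parameters. We remove two of them by combining a Łojasiewicz inequality with very small constants, a method used in [8, 20].

**Lemma 6.1:** *a) Let $\Theta(\delta,\varepsilon)$ be a formula as in* (F5). *Its truth value is constant on the region*

$$0<\delta\le\delta_0:=2^{-2D},\qquad0<\varepsilon\le\delta^{2D}.$$

*b) For a polynomial program one can compute a polynomially bounded integer $j$ such that the following holds with $R:=2^j$. If $E$ is exact at $y$ and $c=E(y)>0$, then $\Phi_{y,c}\ge\delta\|\cdot\|^R$ for some $\delta>0$.*

**Proof:** (a) Order the monomials $\delta^i\varepsilon^j$, $0\le i,j\le D$, lexicographically by $(j,i)$. In the region, each is at most $\delta$ times its predecessor. Since $2^D\delta/(1-\delta)<1$, the first nonzero term of each polynomial given by (F5) determines its sign.

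(b) For small $t>0$, the function $\mu(t):=\min\{\Phi_{y,c}(z):\|z\|\ge t\}$ is positive, bounded and nondecreasing. Its graph has empty interior, and is defined by a two-block formula of polynomial length with real coefficients. By (F5), for a suitable $R$ of the stated form, some nonzero polynomial of degree at most $R$ vanishes at $(t,\mu(t))$ for all small $t$.

Dividing by a power of $\mu$, write this relation as $P_0(t)+\mu P_1(t,\mu)=0$ with $P_0\ne0$. It shows that $\mu(t)$ is at least a positive multiple of $t^R$ near $0$. Since $\operatorname{dom}v$ is bounded, the result follows. □

**Theorem 6.2:** *For polynomial programs:*

*a)* SOME *is $\exists\forall\mathbb R$-complete, and is hard already for linear $h$ and $\deg\psi\le4$;*

*b)* ALL *is $\forall\exists\mathbb R$-complete, and is hard already for linear $h$ and $\deg\psi\le5$;*

*c) if* SOME *holds for an input of length $N$, then $E$ is exact at a point $y$ with $E(y)>0$ and $\max\{\|y\|,E(y)\}\le2^{2^{N^{O(1)}}}$.*

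**Proof:** *Upper bounds.* ALL fails if and only if there are $y$, $c>0$ and $x^*,\hat x\in K$ such that

$$h(x^*)=0\ne h(\hat x),\qquad\ell(\hat x,y,c)=\psi(x^*)\le\ell(x,y,c)\quad\text{for all }x\in K.$$

This is an $\exists\forall$ sentence.

For SOME, let $S_\delta$ be the compact set of triples $(y,c,x^*)$ with $x^*$ feasible, $\|y\|\le1/\delta$, $\delta\le c\le1/\delta$, and

$$\ell(x,y,c)\ge\psi(x^*)+\delta\|h(x)\|^R\quad\text{for all }x\in K.$$

These conditions force $\psi(x^*)=M_P$. Let $\Theta(\delta,\varepsilon)$ state that $\ell(x',y,c-\varepsilon)<\psi(x^*)$ for some $(y,c,x^*)\in S_\delta$ and some $x'\in K$. With auxiliary variables for the norms and for repeated squaring, $\Theta$ is an $\exists\forall$ formula of polynomial length.

If SOME holds, Lemma 6.1(b) gives $\delta>0$ such that $\Theta(\delta,\varepsilon)$ holds for every $\varepsilon>0$. Conversely, suppose that such a $\delta$ exists. The witnesses satisfy $c-\varepsilon<E(y)\le c$, so $E$ is finite and continuous. Letting $\varepsilon\to0$, we obtain a triple in $S_\delta$ with $c=E(y)$. Then $E$ is positive and exact at $y$.

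The formula $\Theta$ stays true when $\delta$ decreases or $\varepsilon$ increases. By Lemma 6.1(a), SOME is therefore equivalent to $\Theta(\delta_0,\delta_0^{2D})$. Both constants are defined by polynomially many squarings, which proves membership. When SOME holds, the argument above applies with $\delta=\delta_0$, which proves (c).

*Lower bounds.* We may assume that the polynomial $p$ in (F3) is nonnegative and has degree at most four. Indeed, for large $M$, the condition $p\le0$ means that $p+M(1+\xi_0)=0$ for some $\xi_0\in[-1,1]$. Introduce variables in $[-1,1]$ for the partial products in each monomial, with their quadratic defining equations. Replace $p$ by the sum of the squared residuals of all these equations, and append the new variables to $\xi$. Proposition 4.2, applied to $G(w):=\min_\xi p(w,\xi)\ge0$, now proves hardness in (a).

For (b) we must exclude the case of a zero maximum. Apply Lemma 6.1(a) to the formula $\max G\ge\delta$. It shows that either $\max G=0$ or $\max G\ge2^{-2^s}$, where $s\ge1$ is polynomially bounded. For $\zeta\in[-1,1]^{s+1}$, put

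$$\epsilon_0:=\zeta_0-\tfrac12,\qquad\epsilon_j:=\zeta_j-\tfrac12\zeta_{j-1}^2,\qquad\rho(\zeta):=2(s+1)\sum_{j=0}^s\epsilon_j^2-\zeta_s^2.$$

At the point where all $\epsilon_j$ vanish, $\zeta_s$ has a value $\eta\in(0,2^{-2^s}]$. The map $t\mapsto t^2/2$ is 1-Lipschitz on $[-1,1]$, so $|\zeta_s-\eta|\le\sum|\epsilon_j|$ for every $\zeta$. Therefore

$$-2^{-2^s}<-2\eta^2\le\min\rho\le-\eta^2<0.$$

Replace $p$ by $p+\rho$, and append $\zeta$ to $\xi$. Then $F(w):=\min_\xi p(w,\xi)$ has a positive maximum if the sentence is true, and a negative maximum otherwise.

Compute a bound $C$ for the norm of the Hessian of $p$ on the cube. Taylor's formula gives

$$F(w)=\min_{w',\xi}\big\{p(w',\xi)+\langle\nabla_wp(w',\xi),w-w'\rangle+C\|w-w'\|^2\big\},$$

with $w'$ ranging over $[-1,1]^k$. After subtracting $C\|w\|^2$, the expression in braces is affine in $w$, with coefficients of degree at most four in $(w',\xi)$. Proposition 4.4, with $d=5$, completes the proof. □

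## 7. Application to the Deflected Subgradient Algorithm

Given $(y_j,c_j)$ with $c_j\ge0$, DSG computes a minimizer $x_j$ of $\ell(\cdot,y_j,c_j)$ on $K$. It stops if $z_j:=h(x_j)=0$, and otherwise sets

$$y_{j+1}:=y_j-s_jz_j,\qquad c_{j+1}:=c_j+(1+\alpha_j)s_j\|z_j\|.$$

As in [6], $s_j>0$ and $\alpha:=\inf_j\alpha_j>0$. We place no further restriction on the stepsizes. A run has *primal convergence* if every accumulation point of $\{x_j\}$ solves (1).

If an infinite run converges to a dual solution, its limit is $(\bar y,E(\bar y))$ by [6, Corollary 3.9]. Here $E(\bar y)>0$, because $\{c_j\}$ is strictly increasing. The next result is a converse.

**Theorem 7.1:** *Let $0<\bar c=E(\bar y)<\infty$ and $\alpha>0$. For a suitable starting point and stepsizes, some infinite run of* DSG *with $\alpha_j\equiv\alpha$ converges to $(\bar y,\bar c)$.*

**Proof:** Put $\tau_j:=2^{-j-1}\bar c/(1+\alpha)$ and $c_j:=(1-2^{-j})\bar c$, so that $c_{j+1}-c_j=(1+\alpha)\tau_j$. Since $E$ is 1-Lipschitz,

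$$\|y-\bar y\|\le2\tau_j\quad\Longrightarrow\quad E(y)>c_j.\tag{9}$$

Fix $N$, set $y_N:=\bar y$, and proceed backwards. Suppose that $\|y_{j+1}-\bar y\|\le2\tau_{j+1}$, and let $z_j$ minimize $\Phi_{y_{j+1},c_j-\tau_j}$. By (9) the minimum is negative, so $z_j\ne0$. Put $u_j:=z_j/\|z_j\|$ and $y_j:=y_{j+1}+\tau_ju_j$. Then $\|y_j-\bar y\|\le2\tau_j$, and

$$\Phi_{y_j,c_j}(z)=\Phi_{y_{j+1},c_j-\tau_j}(z)+\tau_j(\|z\|-\langle u_j,z\rangle).$$

Both terms on the right are minimized at $z_j$. Thus we have $N$ steps of DSG, with $s_j=\tau_j/\|z_j\|$.

Let $N\to\infty$ along a diagonal subsequence on which $y_j$ and $z_j$ converge for each $j$. The limit $z_j$ minimizes the limit function $\Phi_{y_j,c_j}$, and it is nonzero by (9). Hence the update formulas pass to the limit and define the required run. □

**Corollary 7.2:** *Consider the infinite runs of* DSG *for* (1) *that converge to a dual solution.*

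*a) All of them have primal convergence if and only if* ALL *holds. At least one has primal convergence if and only if* SOME *holds. These questions therefore have the complexities given in Theorems 3.3, 5.1 and 6.2.*

*b) In Example 4.3, some of these runs have primal convergence, and each one that does satisfies*

$$\|y_0\|>\frac{\alpha}{1+\alpha}\,2^{2^{k-1}-1}.$$

**Proof:** By [6, Theorem 6.1], such a run has primal convergence if and only if $E$ is exact at its limit $\bar y$. With Theorem 7.1, this gives (a) and the existence statement in (b).

The updates imply $\|\bar y-y_0\|\le\bar c/(1+\alpha)$. In Example 4.3, exactness gives $\bar c=\|\bar y\|>2^{2^{k-1}-1}$, and the bound follows. □

## 8. Final Remarks

The characterization of primal convergence in [6] cannot be turned into a polynomial time test on the data unless ${\rm P}={\rm NP}$, even for convex quadratic programs. For general quadratic programs an NP oracle is not enough either, unless the polynomial hierarchy collapses. These obstructions concern runs that approach the graph of $E$ from below. They do not affect finite termination, since a single subproblem with $c>E(y)$ returns a primal solution.

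We have not determined the exact complexity of POINT for polynomial programs. We have also not treated other augmenting functions, or the version of Corollary 7.2(a) in which a particular stepsize rule is imposed.
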